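# Preconditioned Zeroth-Order Ensembles: Two Forward Passes Give the Rate $\tilde O(d^3/T)$ for Convex Cross-Entropy Models, and the Exponent Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how fast a convex classification model can be learned from two exact loss values per example. The model has $d$ parameters and finitely many labels. Its cross-entropy loss is convex in the parameters and at most $B$ on a ball three times as large as the comparison ball. We give an algorithm that predicts with an ensemble of perturbed models and has regret $d^3$ times a polylogarithmic factor, with high probability, on adversarial data. On i.i.d. data its excess risk is $\tilde O(d^3/T)$. It needs no Hessian, smoothness or curvature, and it depends on $B$ only polylogarithmically. We also prove that the exponent three is optimal, already for binary logistic regression with $B\ge d^5$. The algorithm takes time exponential in $d$, so the results concern sample complexity.

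## 1 Introduction

Zeroth-order methods train a model from forward passes alone [2, 3]. Zhao, Ding, Fang and Lin [1] asked what preconditioning can achieve in this setting. They proposed $d^2/T$ as the ideal rate and derived it for PaZO, whose perturbations are shaped by $\mathbf H^{-1/2}$, where $\mathbf H$ is the Hessian. For general objectives their analysis assumes that the exact Hessian is available, that it is invertible and varies regularly, and that the iterates are already near the minimizer.

The loss used in fine-tuning is cross-entropy, and these conditions are problematic for it even in a linear model. Its curvature decays exponentially in the margin, and on separable data it has no minimizer. When the data can be inspected, this causes no statistical difficulty: Bayesian averaging has regret $O(d\log(BT))$ for logistic regression [9, 10]. With two loss values per example, the general guarantees for convex losses are of order $\sqrt T$ and polynomial in the scale of the loss [4, 6]. This leaves three questions.

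- **A.** Can two forward passes per example give a $1/T$ rate for cross-entropy, from any starting point and with no curvature assumption?
- **B.** If so, is $d^2/T$ still the right target?
- **C.** What should shape the perturbations when the Hessian is unknown or does not exist?

We answer them for models that are convex in the parameters, have finitely many labels, and have loss at most $B$ on a ball. Our contributions are:

1. **(Answer to Question A.)** Yes, if we predict with an ensemble. Two evaluations per round give regret $\tilde O(d^3)$ and excess risk $\tilde O(d^3/T)$ (Theorem 3.5 and Corollary 3.6). An ensemble of two models suffices in expectation. For the general convex losses of Theorem 3.5, one evaluation or one model forces regret $\Omega(\sqrt T)$ (Proposition 3.7).
2. **(Answer to Question B.)** No. For logistic regression with large $d$, $B\ge d^5$ and $k\le d/8$ evaluations per example, every learner has regret $\Omega(\min\{T,d^3k^{-2}\log B\})$ (Theorem 3.4). So the two-point minimax excess risk is $\min\{1,d^3/T\}$ up to logarithmic factors.
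3. **(Answer to Question C.)** It suffices to use the covariance of a distribution over candidate parameters, after splitting that distribution into a few groups without outliers (Section 4).

**Notations.** $\mathbb B$ is the Euclidean unit ball, and $\|\mathbf z\|_{\mathbf M}^2=\mathbf z^\top\mathbf M\mathbf z$. The letters $c,C$ denote positive universal constants whose values may change. $\tilde O$ hides powers of $\log(dBKT)$, where $K$ is the number of labels. A standard Gaussian vector is written $\mathbf Z$.

## 2 Related Work

**Two-point feedback:** The rate for Lipschitz convex losses is of order $\sqrt{dT}$ [5, 6], and strong convexity gives logarithmic regret [4, 7]. Yu, Yan and Zhao [8] point out that even exp-concave losses are difficult under this feedback. For logistic regression with one evaluation per round and a domain of diameter $D$, Suggala et al. [17] obtain $\tilde O(d^{2.5}e^{2D}\sqrt T)$. We know of no earlier polylogarithmic regret bound for logistic regression that uses a constant number of evaluations and avoids exponential dependence on the norm.

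**Prediction with ensembles:** A single logistic model cannot have logarithmic regret with polynomial dependence on the norm [11], while mixtures can [9, 10, 12]. These mixtures require the examples themselves. Saad and Blanchard [13] use the gain from averaging two predictions to pay for limited feedback over a finite set of experts. We use this gain for the same purpose.

**Tools from bandit convex optimization:** Bubeck, Lee and Eldan [14] introduced the kernel that moves a Gaussian sample slightly towards a comparator, together with exponential weights for it. Related Newton methods have $\tilde O(d^{3/2}\sqrt T)$ regret with one evaluation [15, 16]. We combine this kernel with the outlier removal of Dunagan and Vempala [18] and a second-order correction of the weights in the style of [23]. Our main addition is a comparison inequality for log-concave functions (Lemma D.2). It lets us compress large losses logarithmically, although this destroys convexity.

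**Lower bounds:** Azizyan, Krishnamurthy and Singh [20] quantify the cost of estimating a covariance from random projections. Rajaraman and Han [19] prove lower bounds for one-point feedback by tracking the posterior Fisher information of a hidden Gaussian matrix. We adopt their viewpoint. Our potential uses a shrinking weight matrix and a divergence computation of Stein–Efron–Morris type [21].

## 3 Theoretical Results

### 3.1 Problem Setup

**Definition 3.1 ($k$-point feedback).** In round $t=1,\dots,T$, the learner announces a predictor. An adversary, who may use the whole past, then fixes a loss $f_t$. The learner chooses $k$ points of $\mathbb R^d$ simultaneously, with fresh randomness, and observes the exact values of $f_t$ at those points. It observes nothing else and is charged only for its predictor.

**Assumption 3.2 (Convex losses).** Each $f_t:\mathbb R^d\to[0,\infty)$ is convex and satisfies $f_t\le B$ on $3R\mathbb B$. The numbers $R>0$ and $B\ge1$ are known.

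In classification, $f_t(\boldsymbol\theta)=-\log p_{\boldsymbol\theta}(y_t\mid\mathbf x_t)$, and the predictor is a rule $q_t(y\mid\mathbf x)$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T-\log q_t(y_t\mid\mathbf x_t)-\min_{\mathbf u\in R\mathbb B}\sum_{t=1}^Tf_t(\mathbf u).$$
For i.i.d. examples, the excess risk of a rule is its expected log-loss on a fresh example minus that of the best $\mathbf u\in R\mathbb B$. Softmax regression with $\|\mathbf x\|\le X$ satisfies Assumption 3.2 with $B=1+\log K+6RX$.

**Definition 3.3 (Ensemble loss).** For a distribution $\pi$ on $\mathbb R^d$ and a level $L$, let
$$\ell_t(\pi)=-\log\Big(e^{-L}+\int e^{-f_t}\,d\pi\Big).$$

This is the log-loss of the averaged prediction, with probabilities floored at $e^{-L}$. With finitely many labels, the floor can be implemented at a total cost of at most one (Corollary 3.6).

### 3.2 Case Study: Logistic Regression

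Let $y\in\{\pm1\}$, $f(\boldsymbol\theta)=\log(1+e^{-y\mathbf x^\top\boldsymbol\theta})$, $R=8$ and $\|\mathbf x\|\le B/25$. Assumption 3.2 holds when $B\ge25$.

**Theorem 3.4 (Cubic lower bound).** There are universal constants $c,d_0>0$ such that the following holds for $d\ge d_0$, $1\le k\le d/8$, $B\ge d^5$ and $T\ge1$. Take any randomized learner with $k$-point feedback. Its rules may be arbitrary functions of $\mathbf x$.

(a) Some oblivious random sequence of examples forces $\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\ d^3k^{-2}\log B\}$.

(b) For some distribution of examples, the rule produced from $T$ i.i.d. examples has expected excess risk at least $c\min\{1,\ d^3\log B/(k^2T)\}$.

The hard instance places the signal in an unknown subspace of dimension about $d/2$, with large noise in the other directions. Theorem 3.4 is consistent with the local bound of [1], where the Hessian is supplied and would reveal this subspace.

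### 3.3 General Convex Functions

**Theorem 3.5 (Two evaluations suffice).** There are universal constants $C_0,C$ with the following property. Suppose Assumption 3.2 holds and $L\ge C_0\log(2dBT)$. The algorithm of Section 4 uses two evaluations per round and announces distributions $\pi_t$. With probability at least $1-e^{-L}$,
$$\sum_{t=1}^T\ell_t(\pi_t)\ \le\ \sum_{t=1}^T\bar\ell_t\ \le\ \min_{\mathbf u\in R\mathbb B}\sum_{t=1}^Tf_t(\mathbf u)+Cd^3L^{13}.\tag{1}$$
Here $\bar\ell_t$ is the expectation of $\ell_t(\frac12\delta_{\boldsymbol\theta}+\frac12\delta_{\boldsymbol\theta'})$ over two independent draws $\boldsymbol\theta,\boldsymbol\theta'$ from $\pi_t$.

**Corollary 3.6 (Cross-entropy).** Consider a model with $K$ labels whose losses satisfy Assumption 3.2. Take $L=C_0\log(2dBKT)$ and predict with
$$q_t(y\mid\mathbf x)=\frac{e^{-L}+\int p_{\boldsymbol\theta}(y\mid\mathbf x)\,d\pi_t(\boldsymbol\theta)}{1+Ke^{-L}}.$$
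Then $\mathrm{Reg}_T\le Cd^3L^{13}$ with probability at least $1-e^{-L}$. For i.i.d. examples, the rule $T^{-1}\sum_tq_t$ has expected excess risk at most $Cd^3L^{13}/T$.

By Theorem 3.4, neither result holds with a smaller power of $d$. Standard examples show that the other features of Theorem 3.5 are needed as well.

**Proposition 3.7 (One evaluation or one model is not enough).** Let $d=R=1$, $B=4$ and $L\ge C_0\log(8T)$. The worst-case expectation of $\sum_t\ell_t(\pi_t)-\min_{|u|\le1}\sum_tf_t(u)$ is at least $c\sqrt T-1$ in each of these cases:

(a) the learner makes one evaluation per round;

(b) every $\pi_t$ is a point mass, even if all past losses are fully revealed.

## 4 Algorithm

Rescale so that $R=1$. For small universal constants $c_1,c_2$, set
$$\varepsilon=\frac{c_1}{L},\qquad\lambda=\frac{\varepsilon^2}{2048\,dL^2},\qquad s=\lambda(2-\lambda),\qquad\eta=\frac{c_2\lambda^2}{L^4}.\tag{2}$$
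We use three transformations of a loss value $z\ge0$. Let $\psi(z)=\min\{z,L\}$ and $\psi^+(z)=\min\{z,8L\}$. Let
$$\varphi(z)=\begin{cases}z,&z\le8L,\\ 8L\big(1+\log\frac{\min\{z,e^L\}}{8L}\big),&z>8L.\end{cases}$$
The function $\varphi$ is concave, nondecreasing, 1-Lipschitz and at most $8L^2$.

Let $\mathcal U\subset\mathbb B$ be an $e^{-L}$-net of $\mathbb B$ with $\log|\mathcal U|\le2dL$. Let $\boldsymbol\zeta$ be uniform on the $2d$ vectors $\pm e^{-L}\sqrt d\,\mathbf e_i$, so its covariance is $e^{-2L}\mathbf I$. Start with weights $\omega_1\equiv1$ on $\mathcal U$. Each round has four steps.

**Step I. Split the Weights into Groups.** Let $p\propto\omega_t$ be the normalized weights. For a nonempty set $S\subset\mathcal U$, let $\boldsymbol\mu_S$ and $\mathbf C_S$ be the mean and covariance of $\mathbf U+\boldsymbol\zeta$, where $\mathbf U\sim p(\cdot\mid S)$ is independent of $\boldsymbol\zeta$. Lemma D.1 gives a set $S$ with at least half of the mass such that
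$$\|\mathbf u-\boldsymbol\mu_S\|^2_{\mathbf C_S^{-1}}\le6dL\qquad\text{for all }\mathbf u\in S.\tag{3}$$
Remove this set and repeat on the remaining points until their mass is at most $e^{-L}$. This produces groups $S_1,\dots,S_J$ with $J\le3L$. Write $\boldsymbol\mu_j,\mathbf C_j$ for their means and covariances.

**Step II. Form the Preconditioners and the Ensemble.** Set
$$\boldsymbol\Sigma_j=\frac{\lambda^2}{e^{2\varepsilon}s}\,\mathbf C_j,\qquad\nu_j=\mathcal N(\boldsymbol\mu_j,\boldsymbol\Sigma_j),\qquad\pi_t=\frac{\sum_jp(S_j)\,\nu_j}{\sum_jp(S_j)}.$$
Announce $\pi_t$.

**Step III. Evaluate Two Models.** Draw $j$ uniformly from $\{1,\dots,J\}$. Draw $\boldsymbol\theta\sim\nu_j$ and, independently, $\boldsymbol\theta'\sim\pi_t$. Observe $z=f_t(\boldsymbol\theta)$ and $z'=f_t(\boldsymbol\theta')$.

**Step IV. Update the Weights.** For $\mathbf u\in S_j$, define the truncated likelihood ratio
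$$\Lambda_{\mathbf u}(\boldsymbol\theta)=\mathbb E_{\boldsymbol\zeta}\min\Big\{3,\ \frac{d\mathcal N\big((1-\lambda)\boldsymbol\mu_j+\lambda(\mathbf u+\boldsymbol\zeta),\,(1-\lambda)^2\boldsymbol\Sigma_j\big)}{d\nu_j}(\boldsymbol\theta)\Big\}$$
and the score
$$r_t(\mathbf u)=J\Big[\psi(z')-\psi^+(z)+\frac{\varphi(z')-\varphi(z)}{\lambda}\big(\Lambda_{\mathbf u}(\boldsymbol\theta)-1\big)\Big].\tag{4}$$
Set $r_t(\mathbf u)=0$ on the other groups, and $r_t(\mathbf u)=L$ on the points in no group. Update
$$\omega_{t+1}(\mathbf u)=\omega_t(\mathbf u)\exp\big(\eta r_t(\mathbf u)+\eta^2r_t(\mathbf u)^2\big).$$

**Remark 4.1.** The perturbation $\boldsymbol\Sigma_j^{1/2}\mathbf Z$ has the order-$1/2$ form advocated in [1], with $\boldsymbol\Sigma_j^{-1}$ in the role of the Hessian. Unlike a finite difference, it does not tend to zero. The noise in the score is governed by the disagreement between the two models. An ensemble gains from that same disagreement, and the gain pays for the noise.

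## 5 Conclusion

For convex cross-entropy models with finitely many labels and polynomially large losses, two forward passes per example give the minimax rate $d^3/T$ up to logarithmic factors. The upper bound requires no information about curvature. Our algorithm stores $e^{O(dL)}$ weights, and we report no experiments. We leave open a polynomial-time algorithm, the optimal logarithmic factors, and the optimal dependence on the number of evaluations.

## A Proof of Theorem 3.5 and Corollary 3.6

We show that the score overestimates the regret against each comparator, while the total weight grows no faster than the ensemble's gain from disagreement.

We write $\mathrm{negl}$ for a term bounded by $e^{-L}$ times a fixed polynomial in $d,L,B$. The constant $C_0$ is chosen after $c_1,c_2$, so that $L\ge10$, $e^L>B$, and each such term is at most $1/T$. We will use
$$\mathbb P(\|\mathbf Z\|^2>12dL)\le2^{d/2}e^{-3dL}\le e^{-2L}.\tag{5}$$
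Assumption 3.2 makes each $f_t$ a $B$-Lipschitz function on $2\mathbb B$.

In Steps I–III we fix a round and write $f=f_t$, $\pi=\pi_t$, $r=r_t$ and $h=\varphi\circ f$. The expectation $\mathbb E_t$ is conditional on the past and on $f$. For a distribution $\nu$, define
$$\mathcal V_\nu=\mathrm{Var}_\nu\,\psi(f),\qquad\Delta_\nu=\mathbb E_\nu[\psi^+(f)-\psi(f)].$$
Put $a=\mathbb E_\pi\psi(f)$, $\mathcal V=\mathcal V_\pi$ and $\Delta=\Delta_\pi$.

**Step I. The ensemble gains a variance term.** Since $e^{-\psi(z)}\le e^{-z}+e^{-L}$, two models with losses $z,z'$ have ensemble loss at most
$$\frac{\psi(z)+\psi(z')}2-\log\cosh\frac{\psi(z)-\psi(z')}2.$$
Integrating $\tanh x\ge x/(1+x)$ gives $\log\cosh x\ge x^2/(2+2|x|)$. The subtracted term is therefore at least $(\psi(z)-\psi(z'))^2/(8L)$. Taking expectations, and using the convexity of $\ell_t$ in $\pi$, we obtain
$$\ell_t(\pi)\le\bar\ell_t\le a-\frac{\mathcal V}{4L}.\tag{6}$$

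**Step II. The score overestimates regret.** Fix $\mathbf u\in S_j$. Let $\mathbf X\sim\nu_j$ and $\mathbf Y_{\mathbf u}=(1-\lambda)\mathbf X+\lambda(\mathbf u+\boldsymbol\zeta)$. In coordinates where $\nu_j$ is standard Gaussian, $\mathbf Y_{\mathbf u}$ becomes $(1-\lambda)\mathbf Z+\mathbf v$, with
$$\mathbf v=\lambda\boldsymbol\Sigma_j^{-1/2}(\mathbf u+\boldsymbol\zeta-\boldsymbol\mu_j).$$
By (3) and $\|\boldsymbol\zeta\|^2_{\mathbf C_j^{-1}}\le d$,
$$\|\mathbf v\|^2\le e^{2\varepsilon}s\cdot16dL\le64\lambda dL=\frac{\varepsilon^2}{32L}=:\rho^2.\tag{7}$$

Given $\boldsymbol\zeta$, the log-likelihood ratio in $\Lambda_{\mathbf u}$ at a standardized point $\mathbf x$ is at most $2\lambda d+\mathbf v^\top\mathbf x-\|\mathbf v\|^2/2$. When $\mathbf x=(1-\lambda)\mathbf Z+\mathbf v$, this is at most $1/2+(1-\lambda)\mathbf v^\top\mathbf Z$. It exceeds $1$ with probability at most $e^{-1/(8\rho^2)}\le e^{-L}$. Truncation at $3$ thus changes the ratio by at most $e^{-L}$ in $L^1(\nu_j)$. Since $\boldsymbol\theta'$ is independent of $\boldsymbol\theta$ and $0\le h\le8L^2$,
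$$\mathbb E_tr(\mathbf u)=a-\mathbb E\psi^+(f(\mathbf X))+\frac{\mathbb Eh(\mathbf X)-\mathbb Eh(\mathbf Y_{\mathbf u})}\lambda+\mathrm{negl}.\tag{8}$$

Let $\varphi'$ be the right derivative of $\varphi$. Convexity of $f$, with monotonicity and concavity of $\varphi$, gives
$$h(\mathbf Y_{\mathbf u})\le h(\mathbf X)+\lambda\varphi'(f(\mathbf X))\,\big(f(\mathbf u+\boldsymbol\zeta)-f(\mathbf X)\big).$$
We have $0\le\varphi'\le1$, and $z\varphi'(z)=\psi^+(z)$ for $z<e^L$. Because $f\ge0$,
$$\frac{h(\mathbf X)-h(\mathbf Y_{\mathbf u})}\lambda\ge\psi^+(f(\mathbf X))\,\mathbf 1\{f(\mathbf X)<e^L\}-f(\mathbf u+\boldsymbol\zeta).$$
Since $\|\boldsymbol\mu_j\|\le1$ and $\boldsymbol\Sigma_j\preceq2\lambda\mathbf I$, inequality (5) shows that $\mathbf X\in3\mathbb B$ except with probability $e^{-2L}$. On that event the indicator equals one. Also $f(\mathbf u+\boldsymbol\zeta)\le f(\mathbf u)+B\sqrt d\,e^{-L}$. Substituting in (8),
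$$\mathbb E_tr(\mathbf u)\ge a-f(\mathbf u)-\mathrm{negl}.\tag{9}$$
For a point in no group, (9) holds because $r(\mathbf u)=L\ge a$.

**Step III. The total weight grows slowly.** We first record a variance bound. Let $\chi$ be nondecreasing, 1-Lipschitz, equal to the identity on $[0,L]$, and bounded by some $\tau\ge8L$. Then
$$0\le\chi(z)-\psi(z)\le\min\{\tau,(z-L)_+\}\le\frac{\tau}{7L}\big(\psi^+(z)-\psi(z)\big).$$
Since $\psi^+-\psi\le7L$, every distribution $\nu$ satisfies
$$\mathrm{Var}_\nu\,\chi(f)\le2\mathcal V_\nu+\tau^2\Delta_\nu/L.\tag{10}$$

*First moment.* Draw $\mathbf U\sim p(\cdot\mid S_j)$ and put $\mathbf Y=\mathbf Y_{\mathbf U}$. The resulting random vector $\mathbf v$ has mean zero, covariance $e^{2\varepsilon}s\mathbf I$, and norm at most $\rho$. So Lemma D.2 applies.

For $\tau\ge8L$, the function $g_\tau=(1-f/\tau)_+$ is log-concave, and $\min\{f,\tau\}=\tau(1-g_\tau)$. By (10),
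$$\mathrm{Var}\,g_\tau(\mathbf X)\le2\mathcal V_{\nu_j}/\tau^2+\Delta_{\nu_j}/L.$$
Moreover,
$$\mathbb P(g_\tau(\mathbf X)<3/4)\le\mathbb P(f(\mathbf X)>2L)\le\Delta_{\nu_j}/L.$$
Lemma D.2 therefore gives
$$\mathbb E\min\{f(\mathbf X),\tau\}-\mathbb E\min\{f(\mathbf Y),\tau\}\le C\lambda\varepsilon\Big(\frac{\mathcal V_{\nu_j}}\tau+\frac{\tau\Delta_{\nu_j}}L\Big)+C\tau de^{-L}.$$

Now $\varphi(z)=\int\min\{z,\tau\}\,\kappa(d\tau)$, where $\kappa=-\varphi''$ is a probability measure on $[8L,e^L]$ with mean $\max\varphi\le8L^2$. Integrating the last display against $\kappa$ yields
$$\frac{\mathbb Eh(\mathbf X)-\mathbb Eh(\mathbf Y)}\lambda\le C\varepsilon\Big(\frac{\mathcal V_{\nu_j}}L+L\Delta_{\nu_j}\Big)+\mathrm{negl}.$$

Average (8) over $p$. Under the mixing weights of $\pi$, the terms $a-\mathbb E_{\nu_j}\psi^+(f)$ average to $-\Delta$. The terms $\Delta_{\nu_j}$ average to $\Delta$, and the variances $\mathcal V_{\nu_j}$ average to at most $\mathcal V$. The ungrouped mass is at most $e^{-L}$. For small enough $c_1$,
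$$\sum_{\mathbf u}p(\mathbf u)\,\mathbb E_tr(\mathbf u)\le-\frac\Delta2+\frac{\mathcal V}{8L}+\mathrm{negl}.\tag{11}$$

*Second moment.* We have $|\Lambda_{\mathbf u}-1|\le2$, and each group is selected with probability $1/J$. With $z,z'$ now denoting the losses of two independent draws from $\pi$,
$$\sum_{\mathbf u}p(\mathbf u)\,\mathbb E_tr(\mathbf u)^2\le J\,\mathbb E\Big[2\big(\psi(z')-\psi^+(z)\big)^2+\frac8{\lambda^2}\big(\varphi(z')-\varphi(z)\big)^2\Big]+\mathrm{negl}.$$
The first square has expectation at most $4\mathcal V+14L\Delta$. By (10) with $\tau=8L^2$, the second has expectation at most $4\mathcal V+128L^3\Delta$. The right side is thus at most $CL\lambda^{-2}(\mathcal V+L^3\Delta)+\mathrm{negl}$. For small enough $c_2$,
$$3\eta\sum_{\mathbf u}p(\mathbf u)\,\mathbb E_tr(\mathbf u)^2\le\frac\Delta2+\frac{\mathcal V}{8L}+\mathrm{negl}.\tag{12}$$

Also $|r(\mathbf u)|\le CL^3/\lambda$, so $|\eta r(\mathbf u)|\le1/4$. For $|x|\le1/4$ we have $e^{x+x^2}\le1+x+3x^2$. Put $\Omega_t=\sum_{\mathbf u}\omega_t(\mathbf u)$ and restore the round index. Then (11) and (12) give
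$$\mathbb E_t\,\Omega_{t+1}\le\Omega_t\exp\Big(\frac{\eta\mathcal V_t}{4L}+\frac\eta T\Big).\tag{13}$$

**Step IV. Sum over rounds.** Let $\delta=e^{-L}$. Apply Markov's inequality to the supermartingale defined by (13). With probability at least $1-\delta/2$,
$$\log\Omega_{T+1}\le\log\frac{2|\mathcal U|}\delta+\eta\sum_t\frac{\mathcal V_t}{4L}+\eta.\tag{14}$$

Fix $\mathbf u\in\mathcal U$ and put $x_t=\eta r_t(\mathbf u)$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/4$, the process $\exp\sum_{i\le t}(\mathbb E_ix_i-x_i-x_i^2)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $\mathbf u\in\mathcal U$ satisfies
$$\eta\sum_t\mathbb E_tr_t(\mathbf u)\le\log\omega_{T+1}(\mathbf u)+\log\frac{2|\mathcal U|}\delta.\tag{15}$$

Combine (6), (9), (14), (15) and $\omega_{T+1}(\mathbf u)\le\Omega_{T+1}$. This gives
$$\sum_t\big(\bar\ell_t-f_t(\mathbf u)\big)\le\frac2\eta\log\frac{2|\mathcal U|}\delta+2\le Cd^3L^{13},$$
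because $1/\eta\le Cd^2L^{12}$ by (2). Passing from $\mathcal U$ to $\mathbb B$ costs at most $TBe^{-L}\le1$. This proves Theorem 3.5. ∎

*Proof of Corollary 3.6.* The log-loss of $q_t$ equals $\ell_t(\pi_t)+\log(1+Ke^{-L})$, and $TKe^{-L}\le1$. So (1) gives the regret bound. The regret never exceeds $TL+1$, so the failure event adds at most one to its expectation. For i.i.d. data, $q_t$ is independent of example $t$. Convexity of $-\log$ then bounds the expected excess risk of the averaged rule by $\mathbb E\,\mathrm{Reg}_T/T$. ∎

## B Proof of Theorem 3.4

Let $m=\lfloor d/2\rfloor$ and $n=\lfloor10^{-6}d^3k^{-2}\log B\rfloor$. Draw an $m\times d$ matrix $\mathbf A$ with independent standard Gaussian entries. Independently draw $\boldsymbol\beta\sim\mathcal N(0,\frac{16}d\mathbf I)$. Put
$$\mathbf H=\mathbf I+\frac Bm\mathbf A^\top\mathbf A.$$
An example consists of a uniform label $y$ and the feature $\mathbf x=y\mathbf z$, where $\mathbf z\sim\mathcal N(\boldsymbol\beta,\mathbf H)$ is independent of $y$. We impose the bound on $\|\mathbf x\|$ in Step III. All $o(1)$ terms are uniform in $k$ and $B$ as $d\to\infty$.

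The loss at $\boldsymbol\theta$ is a function of $\boldsymbol\theta^\top\mathbf z$. We may therefore give the learner $\mathbf D_t^\top\mathbf z_t$, where the $d\times k$ matrix $\mathbf D_t$ has rank $k$ and its range contains the query points. We also condition on the learner's random seed.

**Step I. A budget for Fisher information.** Let $b=2(k+1)/(m-k-1)^2$. For large $d$ we have $b\le64k/d^2\le1/2$. Start from $\mathbf W_1=\mathbf I$. In round $t$, change basis within the range of $\mathbf D_t$ so that $\mathbf D_t^\top\mathbf W_t\mathbf D_t=\mathbf I_k$, and set
$$\mathbf W_{t+1}=\mathbf W_t-b\,\mathbf W_t\mathbf D_t\mathbf D_t^\top\mathbf W_t.$$
Then $0\prec\mathbf W_{t+1}\preceq\mathbf W_t$ and $\det\mathbf W_{t+1}=(1-b)^k\det\mathbf W_t$. Both matrices are determined by the observations before round $t$.

Let $\mathbf S_t$ be the gradient in $\mathbf A$ of the log posterior density of $\mathbf A$, given $\boldsymbol\beta$ and those observations. Define $\Phi_t=\mathbb E\,\mathrm{tr}(\mathbf S_t\mathbf W_t\mathbf S_t^\top)$, so that $\Phi_1=md$. Dropping the round index, write
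$$\mathbf Y=\mathbf A\mathbf D,\qquad\mathbf N=\mathbf Y^\top\mathbf Y+\frac mB\mathbf D^\top\mathbf D,\qquad\boldsymbol\Gamma=\mathbf D^\top\mathbf H\mathbf D=\frac Bm\mathbf N.$$
The observation is $\mathbf D^\top\boldsymbol\beta+\boldsymbol\Gamma^{1/2}\mathbf g$, with $\mathbf g\sim\mathcal N(0,\mathbf I_k)$. Differentiating its log density gives
$$\mathbf S_{t+1}-\mathbf S_t=\mathbf Y\mathbf N^{-1/2}(\mathbf g\mathbf g^\top-\mathbf I)\mathbf N^{-1/2}\mathbf D^\top.$$
This increment has mean zero given $\mathbf A$, $\boldsymbol\beta$ and the past. We also have $\|\mathbf Y\mathbf N^{-1/2}\|_{\rm op}\le1$ and $\mathbb E(\mathbf g\mathbf g^\top-\mathbf I)^2=(k+1)\mathbf I$. Hence
$$\Phi_{t+1}\le\Phi_t-b\,\mathbb E\|\mathbf S_t\mathbf W_t\mathbf D\|_F^2+(k+1)\,\mathbb E\,\mathrm{tr}\,\mathbf N^{-1}.\tag{16}$$

Consider the vector field $\mathbf A\mapsto\mathbf Y\mathbf N^{-1}\mathbf D^\top\mathbf W_t$. Because $\mathbf D^\top\mathbf W_t\mathbf D=\mathbf I$, its divergence equals that of $\mathbf Y\mapsto\mathbf Y\mathbf N^{-1}$, namely
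$$\big(m-\mathrm{tr}(\mathbf Y\mathbf N^{-1}\mathbf Y^\top)\big)\,\mathrm{tr}\,\mathbf N^{-1}-\|\mathbf Y\mathbf N^{-1}\|_F^2\ \ge\ (m-k-1)\,\mathrm{tr}\,\mathbf N^{-1}.$$
Here we used $\mathrm{tr}(\mathbf Y\mathbf N^{-1}\mathbf Y^\top)\le k$ and $\|\mathbf Y\mathbf N^{-1}\|_F^2\le\mathrm{tr}\,\mathbf N^{-1}$.

For a fixed history, the field is smooth and bounded, and the posterior is a Gaussian density times a smooth bounded likelihood. We can therefore integrate by parts. With Cauchy–Schwarz this gives
$$(m-k-1)\,\mathbb E\,\mathrm{tr}\,\mathbf N^{-1}\le-\mathbb E\langle\mathbf Y\mathbf N^{-1},\mathbf S_t\mathbf W_t\mathbf D\rangle\le\big(\mathbb E\,\mathrm{tr}\,\mathbf N^{-1}\big)^{1/2}\big(\mathbb E\|\mathbf S_t\mathbf W_t\mathbf D\|_F^2\big)^{1/2}.$$
The expected trace is finite because $\mathbf D^\top\mathbf D\succeq\mathbf I$. Substituting in (16) yields $\Phi_{t+1}\le\Phi_t-(k+1)\,\mathbb E\,\mathrm{tr}\,\mathbf N_t^{-1}$. Therefore
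$$\sum_{t\le n}\mathbb E\,\mathrm{tr}\,\mathbf N_t^{-1}\le md.\tag{17}$$

**Step II. Little of the signal is learned.** After $n$ rounds, reveal $\mathbf A$. The posterior of $\boldsymbol\beta$ is Gaussian, with some mean $\bar{\boldsymbol\beta}$ and precision
$$\frac d{16}\mathbf I+\mathbf M,\qquad\mathbf M=\sum_{t\le n}\mathbf D_t\boldsymbol\Gamma_t^{-1}\mathbf D_t^\top.$$
Since $\mathbf W_{n+1}\preceq\mathbf W_t$, inequality (17) gives $\mathbb E\,\mathrm{tr}(\mathbf W_{n+1}\mathbf M)\le d^3/B$.

Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf W_{n+1}$ with eigenvalue at least $B^{-1/2}$. Then $\mathbb E\,\mathrm{tr}(\boldsymbol\Pi\mathbf M)\le d^3/\sqrt B$. We have $\mathbf W_{n+1}\preceq\mathbf I$ and
$$-\log\det\mathbf W_{n+1}\le2bkn\le128k^2n/d^2.$$
So the rank of $\mathbf I-\boldsymbol\Pi$ is at most $256k^2n/(d^2\log B)\le256\cdot10^{-6}d$.

The matrix $\mathbf I-(\mathbf I+\frac{16}d\mathbf M)^{-1}$ is dominated by both $\mathbf I$ and $\frac{16}d\mathbf M$. Use the first bound on the range of $\mathbf I-\boldsymbol\Pi$ and the second on the range of $\boldsymbol\Pi$. By the law of total variance, for large $d$,
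$$\mathbb E\|\bar{\boldsymbol\beta}\|^2=\frac{16}d\,\mathbb E\,\mathrm{tr}\Big[\mathbf I-\big(\mathbf I+\tfrac{16}d\mathbf M\big)^{-1}\Big]\le0.005+\frac{256d}{\sqrt B}\le0.01.$$

Given $\mathbf A$ and the observations, a fresh feature with label $y$ is Gaussian with mean $y\bar{\boldsymbol\beta}$ and a common covariance that dominates $\mathbf I$. The Bayes classification error is thus at least $1/2-\|\bar{\boldsymbol\beta}\|/\sqrt{2\pi}$. Every rule $q$ built from at most $n$ examples consequently satisfies
$$\mathbb P\big(q(y\mid\mathbf x)\le1/2\big)\ge0.46.\tag{18}$$

**Step III. Compare with a good parameter.** Now replace $\mathbf z$ by zero whenever $\|\mathbf z\|>B/25$. We have $\mathbb E\|\mathbf z\|^2=16+d+Bd$. By Markov's inequality, this changes one of the $n+1$ examples with probability at most $C(n+1)d/B=o(1)$. The probability in (18) remains at least $0.45$.

Let $\boldsymbol\beta_0$ be the projection of $\boldsymbol\beta$ onto $\ker\mathbf A$. Before truncation, $\boldsymbol\beta_0^\top\mathbf z$ is conditionally Gaussian with mean and variance both equal to $\|\boldsymbol\beta_0\|^2$. Hence
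$$\mathbb E\log(1+e^{-\boldsymbol\beta_0^\top\mathbf z})\le\mathbb Ee^{-\|\boldsymbol\beta_0\|^2/2}=(1+16/d)^{-(d-m)/2}\le e^{-4}+o(1).$$
Set $\mathbf u=\boldsymbol\beta_0$ if $\|\boldsymbol\beta_0\|\le8$, and $\mathbf u=0$ otherwise. The second case has probability $o(1)$. So $\mathbf u$ has expected loss at most $0.05$ on the truncated examples.

For (a), use these examples for the first $\min\{T,n\}$ rounds. Each such round contributes at least $0.45\log2-0.05>1/4$ to the expected regret. Afterwards use $\mathbf x=0$ with uniform labels, which contributes a nonnegative amount.

For (b), let each example follow the truncated distribution with probability $\vartheta=\min\{1,n/(100T)\}$. Otherwise let $\mathbf x=0$, with a uniform label. With probability at least $0.99$, at most $n$ training examples are of the first kind, and a learner can simulate the others. The expected excess risk is thus at least $\vartheta(0.44\log2-0.05)\ge\vartheta/4$. Some value of $(\mathbf A,\boldsymbol\beta)$ attains this average. ∎

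## C Proof of Proposition 3.7

(a) Let $f_t(\theta)=\xi_t+\alpha|\theta-\sigma|$, where $\sigma$ is a hidden uniform sign and $\alpha=c/\sqrt T$. The $\xi_t$ are independent with density $2\sin^2(\pi x)$ on $[0,1]$.

Changing $\sigma$ shifts each observation by at most $2\alpha$. The square root of the density is Lipschitz with bounded support, so each round has squared Hellinger distance at most $C\alpha^2$. For small $c$, the two transcript laws are within total variation $1/2$.

Put $m_\pm=\int e^{-\alpha|\theta\mp1|}d\pi_t$. Then $m_++m_-\le1+e^{-2\alpha}$, so the smaller of the two is at most $1-\alpha/2$. It corresponds to the true sign with probability at least $1/4$. Since $\ell_t(\pi_t)-f_t(\sigma)\ge1-m_\sigma-e^{1-L}$ and $m_\sigma\le1$, the expected regret is at least $\alpha T/8-1$.

(b) Let $f_t(\theta)=|\theta-\xi_t|$ for independent uniform signs $\xi_t$. Moving $\theta$ into $[-1,1]$ only lowers its loss. So every point mass has expected ensemble loss at least $1-e^{2-L}$. The best comparator has total loss $T-|\sum_t\xi_t|$, whose expectation is at most $T-\sqrt{T/2}$. ∎

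## D Auxiliary Lemmas

The first lemma is a version of the outlier removal of [18].

**Lemma D.1.** Let $p$ be a strictly positive probability distribution on a finite subset of $\mathbb B$, and let $L\ge1$. Some set $S$ with $p(S)\ge1/2$ satisfies (3).

*Proof.* Start with the whole support, and remove one point that violates (3) at a time, recomputing $\boldsymbol\mu_S$ and $\mathbf C_S$. A singleton has no violating point, so the process stops. Let
$$\mathbf G_S=e^{-2L}\mathbf I+\sum_{\mathbf u\in S}p(\mathbf u)(\mathbf u-\boldsymbol\mu_S)(\mathbf u-\boldsymbol\mu_S)^\top\preceq\mathbf C_S.$$
Removing $\mathbf u$ subtracts its term from $\mathbf G_S$, and recentering decreases the matrix further. So $\log\det\mathbf G_S$ falls by at least
$$p(\mathbf u)\|\mathbf u-\boldsymbol\mu_S\|^2_{\mathbf G_S^{-1}}\ge6dL\,p(\mathbf u).$$
Since $e^{-2L}\mathbf I\preceq\mathbf G_S\preceq2\mathbf I$, the total fall is at most $3dL$. At most half of the mass is removed. ∎

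The next lemma uses Prékopa's theorem [22] in this form: the convolution of a bounded log-concave function with a Gaussian density is log-concave.

**Lemma D.2 (Gaussian comparison).** Let $L\ge10$ and $0<\varepsilon\le1/4$. Set $\rho^2=\varepsilon^2/(32L)$, $\lambda=\rho^2/(64dL)$ and $s=\lambda(2-\lambda)$. Let $\mathbf V$ be independent of $\mathbf Z$, with
$$\mathbb E\mathbf V=0,\qquad\mathbb E\mathbf V\mathbf V^\top=e^{2\varepsilon}s\mathbf I,\qquad\|\mathbf V\|\le\rho.$$
Then every log-concave $g:\mathbb R^d\to[0,1]$ satisfies
$$\mathbb Eg\big((1-\lambda)\mathbf Z+\mathbf V\big)-\mathbb Eg(\mathbf Z)\le C\lambda\varepsilon\big[\mathrm{Var}\,g(\mathbf Z)+\mathbb P(g(\mathbf Z)<3/4)\big]+Cde^{-L}.\tag{19}$$

*Proof.* We may assume that $g$ is not zero almost everywhere. Put $\gamma^2=(1-\lambda)^2/2$, so that $\gamma^2\ge1/4$ and $2\gamma^2+s=1$. Smooth $g$ twice:
$$g_1(\mathbf x)=\mathbb Eg(\mathbf x+\gamma\mathbf Z),\qquad G(\mathbf v)=\mathbb Eg_1(\mathbf v+\gamma\mathbf Z).$$
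The left side of (19) equals $\mathbb EG(\mathbf V)-\mathbb EG(\sqrt s\,\mathbf Z)$.

*Splitting the Hessian.* The function $g_1$ is positive, smooth and log-concave. Thus $\nabla^2g_1=\mathbf Q-\mathbf P$, where
$$\mathbf Q=\nabla g_1\nabla g_1^\top/g_1\succeq0,\qquad\mathbf P\succeq0.$$
Gaussian integration by parts and Cauchy–Schwarz give
$$\|\nabla g_1(\mathbf x)\|^2\le4\,\mathrm{Var}\,g(\mathbf x+\gamma\mathbf Z)\le4g_1(\mathbf x),\qquad\|\nabla^2g_1\|_{\rm op}\le6.$$
So $\mathrm{tr}\,\mathbf Q\le4$, and both $\mathbf Q$ and $\mathbf P$ are at most $10\mathbf I$.

If $g_1(\mathbf x)\ge1/2$, then $\mathrm{tr}\,\mathbf Q(\mathbf x)\le8\,\mathrm{Var}\,g(\mathbf x+\gamma\mathbf Z)$. Otherwise, Markov's inequality gives $\mathbb P(g(\mathbf x+\gamma\mathbf Z)<3/4)\ge1/3$. In both cases,
$$\mathrm{tr}\,\mathbf Q(\mathbf x)\le8\,\mathrm{Var}\,g(\mathbf x+\gamma\mathbf Z)+12\,\mathbb P\big(g(\mathbf x+\gamma\mathbf Z)<3/4\big).\tag{20}$$

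*Stability under small shifts.* Let $\bar{\mathbf Q}(\mathbf v)=\mathbb E\mathbf Q(\mathbf v+\gamma\mathbf Z)$, and define $\bar{\mathbf P}$ in the same way. Then $\nabla^2G=\bar{\mathbf Q}-\bar{\mathbf P}$.

Suppose $\|\mathbf v\|\le\rho$, and consider the laws $\mathcal N(\mathbf v,\gamma^2\mathbf I)$ and $\mathcal N(0,\gamma^2\mathbf I)$. Under either law, its log-likelihood ratio to the other is Gaussian with mean at most $2\rho^2\le\varepsilon/2$ and variance at most $4\rho^2$. It exceeds $\varepsilon$ with probability at most $e^{-\varepsilon^2/(32\rho^2)}=e^{-L}$. Applying this to the quadratic forms of $\mathbf Q$ gives
$$e^{-\varepsilon}\bar{\mathbf Q}(0)-10e^{-L}\mathbf I\ \preceq\ \bar{\mathbf Q}(\mathbf v)\ \preceq\ e^{\varepsilon}\bar{\mathbf Q}(0)+10e^{-L}\mathbf I.\tag{21}$$
The same inequalities hold for $\bar{\mathbf P}$.

*Comparing the two expectations.* Write $Q_0=\mathrm{tr}\,\bar{\mathbf Q}(0)$ and $P_0=\mathrm{tr}\,\bar{\mathbf P}(0)$. Taylor's formula with integral remainder, together with (21), gives
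$$\mathbb EG(\mathbf V)\le G(0)+\frac{e^{2\varepsilon}s}2\big(e^\varepsilon Q_0-e^{-\varepsilon}P_0\big)+Ce^{-L}.$$

Since $\rho^2/s\ge32dL$, inequality (5) shows that $\|\sqrt s\,\mathbf Z\|>\rho$ has probability at most $e^{-2L}$. On that event we use the uniform Hessian bound. By Cauchy–Schwarz, the resulting error is at most $Csd\,e^{-L}\le Ce^{-L}$. Off that event we use (21). Hence
$$\mathbb EG(\sqrt s\,\mathbf Z)\ge G(0)+\frac s2\big(e^{-\varepsilon}Q_0-e^{\varepsilon}P_0\big)-Ce^{-L}.$$
Subtracting, the terms in $P_0$ cancel exactly, and
$$\mathbb EG(\mathbf V)-\mathbb EG(\sqrt s\,\mathbf Z)\le\frac s2(e^{3\varepsilon}-e^{-\varepsilon})Q_0+Ce^{-L}\le C\lambda\varepsilon Q_0+Ce^{-L}.$$

It remains to bound $Q_0$. Apply (21) on the event $\|\sqrt s\,\mathbf Z\|\le\rho$ to get
$$Q_0\le4\,\mathbb E\,\mathrm{tr}\,\bar{\mathbf Q}(\sqrt s\,\mathbf Z)+Cde^{-L}.$$
This expectation is the average of $\mathrm{tr}\,\mathbf Q(\mathbf x)$ over $\mathbf x\sim\mathcal N(0,(s+\gamma^2)\mathbf I)$. For such $\mathbf x$, the vector $\mathbf x+\gamma\mathbf Z$ is standard Gaussian. By (20) and the law of total variance, the expectation is at most
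$$8\,\mathrm{Var}\,g(\mathbf Z)+12\,\mathbb P(g(\mathbf Z)<3/4).$$
This proves (19). ∎
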